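\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ren}{\mathrm{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Birth-death Langevin dynamics from a cold start]{Birth-death Langevin Dynamics from a Cold Start:\\ Optimal Rate and Waiting Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu, Lu and Nolen proved that Langevin dynamics with a birth-death term converges to its target at a rate independent of the potential barriers. They assumed that the solution is already close to the target in relative entropy and is bounded below by a multiple of it. We remove both conditions for potentials with Hessian bounded below by $-K$. From any initial density, the Kullback-Leibler divergence is at most $e^{-2(t-t_*)}$ after the time $t_*=\log(60+60(1+K)D^2)$, where $D$ measures, through a fourth moment, how far the mass of the target lies from that of the initial density. No Poincar\'e or log-Sobolev inequality is assumed. The exponent is optimal, and the waiting time is optimal up to an additive constant. For heavier tails, a rate $r<2$ holds from every initial density if and only if the target has mass $O(R^{-2r})$ outside the ball of radius $R$. On a torus at temperature $\eps\to0$, we find the limit of the solution at time $\log(1/\eps)+s$ in terms of an Agmon distance.
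\end{abstract}

\maketitle

\section{Introduction}

Many computations in Bayesian statistics and statistical physics require samples from a density $\pi\propto e^{-V}$ whose normalization is unknown. The Langevin diffusion produces them slowly in two common situations. If $\pi$ has several modes, its mixing time is exponential in the height of the barriers between them. If $\pi$ has heavy tails, it has no spectral gap at all.

To address the first difficulty, Lu, Lu and Nolen \cite{LLN} introduced the birth-death accelerated Langevin dynamics
\begin{equation}\label{eq:bdl}
\partial_t\rho_t=\nabla\cdot(\nabla\rho_t+\rho_t\nabla V)-\rho_t\Big(\log\frac{\rho_t}{\pi}-\KL(\rho_t|\pi)\Big).
\end{equation}
This is the Wasserstein-Fisher-Rao gradient flow of $\KL(\rho|\pi)=\int\rho\log(\rho/\pi)\,dx$. Their main result \cite[Theorem 3.3]{LLN} assumes that, at some time $t_0$ and for some $M\ge1$,
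\begin{equation}\label{eq:warm}
\KL(\rho_{t_0}|\pi)\le1\qquad\text{and}\qquad \rho_{t_0}\ge e^{-M}\pi .
\end{equation}
It concludes that, for every $\delta\in(0,1/4)$,
\begin{equation}\label{eq:lln}
\KL(\rho_t|\pi)\le e^{-(2-3\delta)(t-t_\delta)}\KL(\rho_{t_0}|\pi)\qquad\text{for }t\ge t_\delta:=t_0+\log(M/\delta^3).
\end{equation}
Condition \eqref{eq:warm} says that the whole target has already been explored. This paper concerns a \emph{cold start}, in which $\rho_0$ may be concentrated in a small ball and miss most of the modes. We ask whether the universal rate survives, and how long one has to wait for it.

\subsection{Contribution.}
Our main result, Theorem \ref{thm:main}, states that if $\nabla^2V\ge-K$, then
\[
\KL(\rho_t|\pi)\le e^{-2(t-t_*)}\qquad\text{for }t\ge t_*=\log\big(60+60(1+K)D^2\big),
\]
where
\begin{equation}\label{eq:D}
D^4:=\int\Big(\int|x-y|^2\rho_0(y)\,dy\Big)^2\pi(x)\,dx .
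\end{equation}
The initial density enters only through $D$, so it may vanish on open sets and have infinite entropy. The dimension also enters only through $D$, and $\pi$ need not satisfy a Poincar\'e inequality. The proof goes through an estimate valid for every potential (Theorem \ref{thm:general}), which contains \eqref{eq:lln}.

We complement this bound with three results on its sharpness.
\begin{itemize}
\item The waiting time is optimal up to an additive constant, for all $K\ge0$ and $D\ge1$. Without a bound on the Hessian, convergence can be arbitrarily slow, even if $\pi$ has Gaussian tails and $\KL(\rho_0|\pi)<1$ (Theorem \ref{thm:optimal}).
\item Four is the critical order of moments. A rate $r<2$ holds from every initial density exactly when $\pi(|x|>R)=O(R^{-2r})$ (Theorem \ref{thm:tails}). The same theorem shows that the exponent $2$ cannot be increased.
\item For $V=U/\eps$ on a torus, the solution and its relative entropy have explicit limits at time $\log(1/\eps)+s$ (Theorem \ref{thm:cutoff}). In the double well of \cite{LLN}, the initially empty well then has limiting mass $1/(1+\exp(e^{-s}))$.
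\end{itemize}

\subsection{Related works.}
The closest earlier work is that of Lu, Slep\v{c}ev and Wang \cite[Theorem 2.4 and Remark 2.6]{LSW}. They removed the first condition in \eqref{eq:warm} and kept the second. The pure birth-death equation, without diffusion, has the explicit solution $\rho_t\propto\pi(\rho_0/\pi)^{e^{-t}}$. For that equation the lower bound can be weakened to $\rho_0\ge e^{-M(1+|x|^p)}\pi$; see \cite[Remark 2.5]{LSW} and \cite{CHHRS}. Domingo-Enrich and Pooladian \cite{DP} obtained its exact asymptotics, with exponent $2$, for the KL and R\'enyi divergences when $\rho_0\ge c\pi^{1+\alpha}$. All of these results assume a pointwise lower bound on the initial density.

For \eqref{eq:bdl}, Crucinio and Pathiraja \cite{CP26} recently proved that the symmetrized divergence $\KL(\rho_t|\pi)+\KL(\pi|\rho_t)$ decays at rate $1+\alpha$ without a warm start. Their target is $\alpha$-strongly log-concave, their initial density is strongly log-concave, and further curvature conditions are imposed. They leave open the extension to weakly log-concave and multimodal targets, which our hypotheses allow. For a particular target the diffusion can raise the exponent, as \cite{CP26,DP} indicate. Our subject is the exponent and waiting time that hold uniformly over targets. Functional inequalities for Fisher-Rao and spherical Hellinger-Kantorovich flows are studied in \cite{CCHHW,KV,MZ}.

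We borrow several tools. The equation for $\log(\rho_t/\pi)$ is already central in \cite{LLN}. The two sides of our comparison \eqref{eq:sandwich} are the one-step splitting schemes studied in \cite{CP25}. The treatment of the cold start uses Wang's log-Harnack inequality \cite{Wang} and the evolution variational inequality \cite{AGS,AGS15}. Our bound on the speed of propagation adapts Davies' exponential weights \cite{Davies} and Gross' time-dependent exponent \cite{Gross} to a nonlinear equation. At low temperature we use Agmon estimates in the style of Helffer and Sj\"ostrand \cite{HS}, and the Freidlin-Wentzell lower bound \cite{DZ,FW}.

\section{The Langevin semigroup and the birth-death equation}

\subsection{Setting.}
The state space $\Omega$ is $\R^d$ or a flat torus, and $|x-y|$ is the geodesic distance. The potential $V$ is smooth and $\pi\propto e^{-V}$ is a probability density. We use one symbol for a density and its measure, and write $\|\cdot\|_p$ for the norm of $L^p(\pi)$. The operator $L=\Delta-\nabla V\cdot\nabla$ is the generator of the Dirichlet form $\E(f)=\int|\nabla f|^2d\pi$ on $H^1(\pi)$. The Markov semigroup $P_t=e^{tL}$ has a positive symmetric kernel $p_t$ with respect to $\pi$.

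For $q>1$, the R\'enyi divergence is $\Ren_q(\rho|\pi)=\frac1{q-1}\log\int(\rho/\pi)^qd\pi$, and $\Ren_1=\KL$. We put $\log_-r=\max\{-\log r,0\}$ and
\[
H(r)=r\log r-r+1,\qquad\text{so that}\qquad\KL(\rho|\pi)=\int H(\rho/\pi)\,d\pi .
\]
The function $H$ is convex and nonnegative. From $H(e^{-z})=1-(1+z)e^{-z}$ one gets
\begin{equation}\label{eq:H}
\frac{z^2/2}{1+z+z^2/2}\le H(e^{-z})\le\min\{1,z^2/2\},\qquad z\ge0 .
\end{equation}

\subsection{A local form of the dynamics.}
In terms of $h_t=\rho_t/\pi$, equation \eqref{eq:bdl} reads
\begin{equation}\label{eq:h}
\partial_th=Lh-h\log h+h\int h\log h\,d\pi,\qquad\int h_t\,d\pi=1 .
\end{equation}
The integral term only normalizes the mass. Dropping it gives the local equation
\begin{equation}\label{eq:u}
\partial_tu=Lu-u\log u .
\end{equation}
By a solution of \eqref{eq:u} we mean a nonnegative $u\in C([0,\infty);L^1(\pi))$ with $u\log u\in L^1_{\rm loc}([0,\infty);L^1(\pi))$ that satisfies Duhamel's formula. Solutions of \eqref{eq:h} are defined in the same way. The next proposition is proved in Appendix \ref{app:wp}.

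\begin{prop}\label{prop:basic}
For each nonnegative $u_0\in L^1(\pi)$, equation \eqref{eq:u} has a unique solution, and $u_0\mapsto u_t$ is continuous in $L^1(\pi)$. Moreover,
\begin{equation}\label{eq:sandwich}
P_t(u_0^{\tau})\le u_t\le(P_tu_0)^{\tau},\qquad\tau=e^{-t}.
\end{equation}
If $u_0$ is a positive multiple of $h_0$, then the unique solution of \eqref{eq:h} is $h_t=u_t/Z_t$, where $Z_t=\int u_t\,d\pi$.
\end{prop}

Except in Appendix \ref{app:cutoff}, we take $u_0=h_0$. Integrating \eqref{eq:sandwich} then gives
\begin{equation}\label{eq:Z}
\int h_0^{\tau}\,d\pi\le Z_t\le1,\qquad\text{and hence}\qquad h_t\ge u_t .
\end{equation}

\section{Analysis of the dynamics from a cold start}

\subsection{Convergence estimates.}
The two theorems of this subsection are proved in Appendix \ref{app:upper}.

\begin{thm}\label{thm:main}
Assume that $\nabla^2V\ge-K$ with $K\ge0$. Let $\rho_0$ be any probability density for which $D$ in \eqref{eq:D} is finite, and set
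\[
t_*=\log\big(60+60(1+K)D^2\big).
\]
Then the solution of \eqref{eq:bdl} satisfies
\[
\KL(\rho_t|\pi)\le e^{-2(t-t_*)}\qquad\text{for all }t\ge t_* .
\]
More generally, $\Ren_q(\rho_t|\pi)\le q\,e^{-2(t-t_*)}$ for all $q\ge1$ and $t\ge t_*+\log q$.
\end{thm}

The proof has two parts. First, within one unit of time the dynamics makes $\|\log_-(\rho_t/\pi)\|_2$ at most $18(1+K)D^2$, however concentrated $\rho_0$ is. Second, such an averaged lower bound can replace both conditions in \eqref{eq:warm}. The second part needs no assumption on $V$.

\begin{thm}\label{thm:general}
Let $V$ and $\rho_0$ be arbitrary. Let $q\ge1$, $t_0\ge0$ and $t\ge t_0+\log(2q)$, and write $h=\rho_{t_0}/\pi$ and $\tau=e^{-(t-t_0)}$. Then
\begin{equation}\label{eq:general}
\Ren_q(\rho_t|\pi)\le q\Big(\int h^\tau d\pi\Big)^{-q}\Big(\int_{\{h<1\}}H(h^\tau)\,d\pi+\tau^2\int_{\{h>1\}}(h-1-\log h)\,d\pi\Big).
\end{equation}
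In particular, the following hold.
\begin{enumerate}[\rm(i)]
\item $\Ren_q(\rho_t|\pi)\to0$ as $t\to\infty$.
\item If $\|\log_-h\|_2\le M$, then $\Ren_q(\rho_t|\pi)\le q\,e^{q\tau M}(1+M^2/2)\,\tau^2$.
\item If $h\ge e^{-M}$, then $\KL(\rho_t|\pi)\le e^{\tau M}(1+M+M^2/2)\,\tau^2\,\KL(\rho_{t_0}|\pi)$.
\end{enumerate}
\end{thm}

With $M$, $\delta$ and $t\ge t_\delta$ as in \eqref{eq:lln}, part (iii) gives
\[
\KL(\rho_t|\pi)\le3\delta^6e^{-2(t-t_\delta)}\KL(\rho_{t_0}|\pi).
\]
This implies \eqref{eq:lln}, without using the condition $\KL(\rho_{t_0}|\pi)\le1$.

\subsection{Optimality of the waiting time.}
Next we show that $t_*$ has the right dependence on $K$ and $D$, and that moment bounds alone give no rate. Proofs for this subsection and the next are in Appendix \ref{app:lower}.

\begin{thm}\label{thm:optimal}
For an even potential $V$ on $\R$, let $\rho_0=2\pi\one_{(-\infty,0)}$ be the target conditioned on the negative half-line, so that $\KL(\rho_0|\pi)=\log2$.
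\begin{enumerate}[\rm(i)]
\item There is a universal constant $c>0$ with the following property. For all $K\ge0$ and $D_0\ge1$ there is an even $V$ with $V''\ge-K$ and $D\le D_0$ such that
\[
\KL(\rho_t|\pi)\ge c\qquad\text{whenever }0\le t\le\log\big(c(1+K)D_0^2\big).
\]
\item For every function $\omega(t)$ tending to $0$ as $t\to\infty$, there is an even $V$ with $\pi(x)\le Ce^{-x^2/2}$ such that $\KL(\rho_t|\pi)\ge\omega(t)$ for all large $t$.
\end{enumerate}
\end{thm}

\subsection{Heavy tails.}
By time $t$, a solution with compactly supported initial data has invaded a ball of radius of order $e^{t/2}$. When $\pi$ has heavy tails, its mass outside this ball determines the rate.

\begin{thm}\label{thm:tails}
Let $\Omega=\R^d$. The constants $c,C>0$ below may depend on $V$ and $\rho_0$.
\begin{enumerate}[\rm(i)]
\item If $\nabla^2V$ is bounded below, then for every initial density and all $t\ge2$,
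\begin{equation}\label{eq:tailup}
\KL(\rho_t|\pi)\le C\int\min\{1,e^{-2t}|x|^4\}\,d\pi .
\end{equation}
\item Let $\rho_0$ be bounded with compact support. For every $V$ and all large $t$,
\begin{equation}\label{eq:taillow}
\KL(\rho_t|\pi)\ge\tfrac12\,\pi\big(|x|\ge4e^{t/2}\big)-\exp(-e^{t/2}).
\end{equation}
If in addition $\nabla^2V$ is bounded below and $\int|x|^2d\pi<\infty$, then for all large $t$,
\begin{equation}\label{eq:taillow2}
\KL(\rho_t|\pi)\ge c\int_{\{|x|\ge6e^{3t/8}\}}\min\{1,e^{-2t}|x|^4\}\,d\pi-\exp(-e^{t/4}).
\end{equation}
\item Let $\nabla^2V$ be bounded below and let $0<r<2$. The following are equivalent:
\begin{enumerate}[\rm(a)]
\item $\pi(|x|>R)=O(R^{-2r})$ as $R\to\infty$;
\item $\KL(\rho_t|\pi)=O(e^{-rt})$ for every initial density;
\item $\KL(\rho_t|\pi)=O(e^{-rt})$ for one bounded initial density with compact support.
\end{enumerate}
\end{enumerate}
\end{thm}

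Thus, when the Hessian is bounded below, all the exponents $2-3\delta$ of \eqref{eq:lln} persist from every cold start if and only if $\pi$ has finite moments of every order less than four.

\subsection{The low temperature limit.}
Let $\Omega$ be a torus and $V=U/\eps$, where $U$ is smooth and $\min U=0$. We assume that the critical set of $U$ is a finite union of points and connected smooth submanifolds. We let $\eps\to0$ along any sequence for which the targets $\pi_\eps$ converge weakly, and call the limit $\pi_0$. If the global minima $m_i$ are nondegenerate, then $\pi_0\propto\sum_i(\det\nabla^2U(m_i))^{-1/2}\delta_{m_i}$ along every sequence.

The initial density is
\[
\rho_0^\eps\propto a\,e^{g/\eps}\,\pi_\eps ,
\]
where $g$ is continuous and $a\ge0$ is bounded, lower semicontinuous and not identically zero. The choice $g=U$ gives a density independent of $\eps$. The choice $g=0$, $a=\one_O$ gives the target conditioned on an open set $O$. Let $S$ be the closure of $\{a>0\}$, and define
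\begin{equation}\label{eq:Phi}
d_U(x,y)=\inf_\gamma\int|\nabla U(\gamma)|\,|\dot\gamma|,\qquad
\Phi(x)=\min_{y\in S}\Big\{\frac{d_U(x,y)+U(y)}2-g(y)\Big\}.
\end{equation}
The infimum runs over Lipschitz paths from $x$ to $y$, so $d_U$ is the Agmon distance.

\begin{thm}\label{thm:cutoff}
Fix $s\in\R$ and put $t_\eps=\log(1/\eps)+s$. Let $\nu_s$ be the probability measure proportional to $\exp(-e^{-s}\Phi)\,\pi_0$. Then, as $\eps\to0$,
\[
\rho^\eps_{t_\eps}\rightharpoonup\nu_s\qquad\text{and}\qquad\KL(\rho^\eps_{t_\eps}|\pi_\eps)\to\KL(\nu_s|\pi_0).
\]
\end{thm}

The proof is in Appendix \ref{app:cutoff}. Direct differentiation gives $\frac{d}{ds}\KL(\nu_s|\pi_0)=-e^{-2s}\mathrm{Var}_{\nu_s}(\Phi)$. Hence, unless $\Phi$ is constant on the support of $\pi_0$, the limit is positive, strictly decreasing in $s$, and asymptotic to $\frac12\mathrm{Var}_{\pi_0}(\Phi)e^{-2s}$ as $s\to\infty$. The wells then equilibrate in a window of width $O(1)$ around $\log(1/\eps)$.

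\section{Examples}

The first two examples are those of \cite[Section 4]{LLN}.

\subsection{Flat potential on a large torus.}
Let $\pi$ be uniform on the torus $[0,\ell]^d$. Then $K=0$ and $D^2\le d\ell^2/4$, so Theorem \ref{thm:main} applies to every initial density, with $t_*\le\log(60+15d\ell^2)$. The estimate in \cite{LLN} is conditional on the relative entropy being at most $1$ after one unit of time of pure diffusion. For localized data and large $\ell$, that condition fails.

\subsection{Two wells.}
Let $U(x)=\cos^2(\pi x)$ on the circle $[-1,1]$, and start from the target conditioned on $(-1,0)$. The bound $M=O(\eps^{-2})$ used in \cite{LLN} leads to a waiting time $2\log(1/\eps)+O(1)$. Here $K=O(1/\eps)$ and $D\le1$, so Theorem \ref{thm:main} gives $\log(1/\eps)+O(1)$.

Theorem \ref{thm:cutoff} shows that this is exact. Take $g=0$ and $a=\one_{(-1,0)}$, so that $\Phi(-1/2)=0$. A path from $1/2$ to $y\in[-1,0]$ passes through a maximum of $U$. Hence $d_U(1/2,y)\ge2-U(y)$, with equality at $y=0$, and $\Phi(1/2)=1$. At time $\log(1/\eps)+s$, the mass of the right well therefore tends to
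\[
p=\frac1{1+\exp(e^{-s})},
\]
and the relative entropy tends to $\log2+p\log p+(1-p)\log(1-p)$.

\subsection{Gaussian mixtures.}
Let $\pi=\sum_iw_i\,\mathcal N(m_i,I)$ on $\R^d$ with $|m_i|\le R$, and let $\rho_0=\mathcal N(0,I)$. The matrix $I-\nabla^2V(x)$ is the covariance of a probability measure on the centers $m_i$, so we may take $K=R^2$. Also $D^2\le C(R^2+d)$. Thus $t_*\le\log\big((1+R^2)(R^2+d)\big)+C$ with a universal constant $C$, whatever the number of components and their weights.

\subsection{Student distributions.}
Let $\pi\propto(1+|x|^2)^{-(d+\nu)/2}$ with $\nu>0$. The Hessian of $V$ is bounded, and no Poincar\'e inequality holds. For bounded initial data with compact support, Theorem \ref{thm:tails} gives, as $t\to\infty$,
\[
\KL(\rho_t|\pi)\asymp e^{-\nu t/2}\quad\text{if }\nu<4,\qquad\qquad \KL(\rho_t|\pi)\asymp t\,e^{-2t}\quad\text{if }\nu=4 .
\]
For $\nu>4$, Theorem \ref{thm:main} applies.

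Finally, take $\pi\propto(1+x^2)^{-5/2}\log^{-2}(2+x^2)$ on $\R$ with the same kind of initial data. The hypotheses of Theorem \ref{thm:main} hold, while \eqref{eq:taillow} gives $\KL(\rho_t|\pi)\ge c\,t^{-2}e^{-2t}$ for large $t$. So the exponent $2$ in Theorem \ref{thm:main} cannot be increased, even with constants that depend on the target.

\section{Conclusion}

For potentials with Hessian bounded below, the universal rate of birth-death Langevin dynamics is available from a cold start. The barriers affect the guaranteed waiting time only through $\log(1+K)$, and the rate drops below $2$ only when the tails are heavy. These results concern the mean field equation. At low temperature that equation amplifies an exponentially small mass in the unexplored wells, so they do not by themselves give guarantees for a system with a moderate number of particles.

\appendix

\section{Well-posedness and comparison}\label{app:wp}

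Write $f(r)=-r\log r$. Call $u_0$ \emph{regular} if $1/n\le u_0\le n$ for some $n\ge2$. For such data, replace $f$ by the Lipschitz function that agrees with it on $[1/n,n]$ and is constant on each side of this interval. The modified equation has a unique solution in $C([0,\infty);L^2(\pi))$, and this solution belongs to $H^1_{\rm loc}((0,\infty);L^2(\pi))\cap L^2_{\rm loc}((0,\infty);\mathrm{Dom}\,L)$. Testing with $(u-n)_+$ and $(1/n-u)_+$ shows that $1/n\le u_t\le n$. Hence $u$ solves \eqref{eq:u}.

For these regular solutions the chain rule is valid, and we may integrate by parts against bounded functions in $H^1(\pi)$. All differential identities for \eqref{eq:u} below are understood in this sense. In particular, $\varphi_r=e^r\log u_r$ satisfies
\begin{equation}\label{eq:phi}
\partial_r\varphi=L\varphi+e^{-r}|\nabla\varphi|^2 .
\end{equation}
General data are approximated by $u_0^n=\max\{1/n,\min\{u_0,n\}\}$.

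\begin{proof}[Proof of Proposition \ref{prop:basic}]
Let $u$ and $v$ be two solutions. Since $P_t$ is a contraction semigroup on $L^1(\pi)$, the standard integral inequality for mild solutions \cite[Chapter 4]{Barbu} gives
\[
\|u_t-v_t\|_1\le\|u_0-v_0\|_1+\int_0^t\!\!\int\mathrm{sign}(u_r-v_r)\big(f(u_r)-f(v_r)\big)\,d\pi\,dr .
\]
Split $f=f_+-f_-$ into its positive and negative parts. The function $f_-$ is nondecreasing, and $f_+$ has the concave increasing modulus of continuity $\sigma(r)=Cr\log(e+1/r)$. By Jensen's inequality,
\[
\|u_t-v_t\|_1+\int_0^t\|f_-(u_r)-f_-(v_r)\|_1\,dr\le\|u_0-v_0\|_1+\int_0^t\sigma(\|u_r-v_r\|_1)\,dr .
\]
Since $\int_0^1dr/\sigma(r)=\infty$, Osgood's lemma yields uniqueness and continuous dependence, locally uniformly in time. It also shows that the regular solutions $u^n$ are Cauchy in $C([0,T];L^1(\pi))$. By the last display, $f(u^n)$ is then Cauchy in $L^1([0,T];L^1(\pi))$. The limit is a solution with datum $u_0$.

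It suffices to prove \eqref{eq:sandwich} for regular data. Let $k\ge0$ be bounded and $\alpha>0$. By \eqref{eq:phi}, for $0<r<t$,
\[
\frac d{dr}\int e^{\alpha\varphi_r}P_{t-r}k\,d\pi=\alpha(e^{-r}-\alpha)\int e^{\alpha\varphi_r}|\nabla\varphi_r|^2P_{t-r}k\,d\pi .
\]
For $\alpha=1$ the right side is nonpositive, which gives $u_t^{1/\tau}\le P_tu_0$. For $\alpha=\tau$ it is nonnegative, which gives $u_t\ge P_t(u_0^\tau)$. In particular $Z_t>0$ unless $u_0=0$.

For a positive, absolutely continuous function $c(t)$, multiplication by $c$ turns \eqref{eq:u} into
\[
\partial_t(cu)=L(cu)+f(cu)+\big((\log c)'+\log c\big)\,cu .
\]
Since $Z_t'=\int f(u_t)\,d\pi$, the choice $c=1/Z$ gives \eqref{eq:h}. Conversely, let $h$ solve \eqref{eq:h}, and let $c$ solve $(\log c)'+\log c=-\int h\log h\,d\pi$ with $c(0)h_0=u_0$. Then $ch$ solves \eqref{eq:u}. So $ch=u$ by uniqueness, and integration gives $c=Z$.
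\end{proof}

\section{Proofs of the convergence estimates}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:general}]
To prove \eqref{eq:general} we may assume $t_0=0$. Fix $t$, so that $\tau=e^{-t}\le1/(2q)$, and define
\[
F(z)=\begin{cases}H(e^{\tau z}),&z\le0,\\ \tau^2(e^z-1-z),&z\ge0.\end{cases}
\]
This function is $C^2$, and
\begin{equation}\label{eq:F}
F''\ge\alpha F'\qquad\text{for every }\alpha\in[\tau,1].
\end{equation}
Indeed, for $z\le0$ we have $F'=\tau^2ze^{\tau z}\le0$ and $F''=\tau^2e^{\tau z}+\tau F'\ge\alpha F'$. For $z\ge0$ we have $F''\ge F'\ge0$.

For a regular solution and $0<r<t$, \eqref{eq:phi} and \eqref{eq:F} give
\[
\frac d{dr}\int F(\varphi_r)\,d\pi=-\int\big(F''(\varphi_r)-e^{-r}F'(\varphi_r)\big)|\nabla\varphi_r|^2d\pi\le0 .
\]
Define $H_q$ by $H_q(1)=H_q'(1)=0$ and $H_q''(r)=r^{q-2}$, so that $H_1=H$. We claim that $H_q(e^{\tau z})\le F(z)$. For $z\le0$ this holds because $H_q''\le H''$ on $(0,1]$. For $z\ge0$ it follows from
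\[
\frac d{dz}H_q(e^{\tau z})=\tau e^{\tau z}\int_0^{\tau z}e^{(q-1)y}dy\le\tau^2ze^{q\tau z}\le\tau^2ze^{z/2}\le\tau^2(e^z-1).
\]
Since $u_t=e^{\tau\varphi_t}$, we obtain
\begin{equation}\label{eq:Hq}
\int H_q(u_t)\,d\pi\le B:=\int F(\log u_0)\,d\pi .
\end{equation}
The function $r\mapsto F(\log r)$ extends continuously to $[0,\infty)$ and grows at most linearly. By approximation and Fatou's lemma, \eqref{eq:Hq} therefore holds for $u_0=h$. In that case $B$ is the last factor in \eqref{eq:general}.

If $q=1$, then $Z_t\,\KL(\rho_t|\pi)=\int H(u_t)\,d\pi-H(Z_t)\le B$. If $q>1$, then
\[
\int u_t^q\,d\pi\le1+q(Z_t-1)+q(q-1)B\le Z_t^q+q(q-1)B .
\]
In both cases $\Ren_q(\rho_t|\pi)\le qBZ_t^{-q}$, and \eqref{eq:general} follows from \eqref{eq:Z}.

The last integral in \eqref{eq:general} is at most $1$. For (i), take $t_0=1$. Then $h>0$ almost everywhere by \eqref{eq:sandwich}, and dominated convergence applies. For (ii), use the upper bound in \eqref{eq:H} and Jensen's inequality $\int h^\tau d\pi\ge e^{-\tau M}$. For (iii), the two bounds in \eqref{eq:H} give $H(h^\tau)\le\tau^2(1+M+M^2/2)H(h)$ where $e^{-M}\le h\le1$. Where $h\ge1$, we have $h-1-\log h\le H(h)$.
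\end{proof}

We now assume $\nabla^2V\ge-K$ and recall two facts about the linear semigroup. The first is the log-Harnack inequality, in the form \cite[Theorem 1.1(7)]{Wang}:
\[
\int p_t(x,z)\log\frac{p_t(x,z)}{p_t(y,z)}\,\pi(dz)\le\frac{K|x-y|^2}{2(1-e^{-2Kt})},
\]
with the limiting constant when $K=0$. Jensen's inequality gives $\log p_{2t}(x,y)\ge\int p_t(x,\cdot)\log p_t(y,\cdot)\,d\pi$, and also $\int p_t(x,\cdot)\log p_t(x,\cdot)\,d\pi\ge0$. Together with $1-e^{-z}\ge z/(1+z)$, these yield the known lower bound
\begin{equation}\label{eq:kernel}
\log p_s(x,y)\ge-\frac{1+Ks}{2s}\,|x-y|^2,\qquad s>0 .
\end{equation}

The second fact is the evolution variational inequality; see \cite[Chapter 11]{AGS} and \cite{AGS15}. Let $W_2$ be the quadratic Wasserstein distance, and let $\mu_r=(P_rh_0)\pi$ be the law of the Langevin diffusion. If $\rho_0$ and $\pi$ have finite second moments, then $W_2^2(\mu_r,\pi)$ is continuous for $r\ge0$ and locally absolutely continuous for $r>0$, and
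\begin{equation}\label{eq:evi}
\frac d{dr}W_2^2(\mu_r,\pi)\le K\,W_2^2(\mu_r,\pi)-2\,\KL(\mu_r|\pi)\qquad\text{for a.e. }r>0 .
\end{equation}

The lower bound in \eqref{eq:sandwich} degenerates as $\rho_0$ concentrates at a point. The next lemma avoids this by comparing $u$ with the Langevin flow in relative entropy. The price is the time integral of $\KL(\mu_r|\pi)$, which \eqref{eq:evi} controls regardless of the initial entropy.

\begin{lem}\label{lem:cold}
Under the assumptions of Theorem \ref{thm:main}, let $t_0=1/(1+K)$. Then
\[
\|\log_-h_{t_0}\|_2\le18(1+K)D^2 .
\]
\end{lem}

\begin{proof}
Put $s=t_0/2$, so that $Ks\le1/2$. Write $W=W_2(\rho_0,\pi)$ and $m(x)=W_2(\delta_x,\rho_0)$. Then $\|m\|_4=D$, and the product coupling gives $W\le\|m\|_2\le D$. We show that for almost every $x$,
\begin{equation}\label{eq:pointwise}
-\log u_{2s}(x)\le\tfrac32(1+K)\big(m(x)+(1+e^{1/4})W\big)^2+e^{1/2}W^2 .
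\end{equation}
This proves the lemma, because $h_{2s}\ge u_{2s}$ and $\frac32(2+e^{1/4})^2+e^{1/2}<18$.

Since $D<\infty$, both $\rho_0$ and $\pi$ have second moments. The normalized regular approximations of $h_0$ are dominated by a multiple of $1+h_0$. They therefore converge in $L^1(\pi)$, and the corresponding measures converge in $W_2$. So it is enough to prove \eqref{eq:pointwise} for regular $h_0$.

Let $v_r=P_rh_0$, $E_r=\KL(\mu_r|\pi)$ and $J=\int_0^sE_r\,dr$. Integrating \eqref{eq:evi}, and recalling that $E_r$ is nonincreasing, we get
\begin{equation}\label{eq:J}
W_2(\mu_s,\pi)\le e^{1/4}W,\qquad 2J\le e^{1/2}W^2,\qquad sE_s\le J .
\end{equation}
The quantity $Y_r=\int v_r\log(v_r/u_r)\,d\pi$ vanishes at $r=0$ and satisfies
\[
Y_r'=-\int v_r\Big|\nabla\log\frac{v_r}{u_r}\Big|^2d\pi+\int v_r\log u_r\,d\pi\le E_r-Y_r .
\]
Hence $Y_s\le J$.

Now apply \eqref{eq:sandwich} on the interval $[s,2s]$, and then Jensen's inequality for the probability measure $\mu_s$. With $\theta=e^{-s}$, this gives
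\begin{align*}
\log u_{2s}(x)&\ge\log\int p_s(x,y)\frac{u_s(y)^\theta}{v_s(y)}\,\mu_s(dy)\\
&\ge\int\log p_s(x,y)\,\mu_s(dy)-\theta Y_s-(1-\theta)E_s\\
&\ge-\tfrac32(1+K)\,W_2^2(\delta_x,\mu_s)-2J .
\end{align*}
The last step uses \eqref{eq:kernel}, \eqref{eq:J} and $1-\theta\le s$. Finally, $W_2(\delta_x,\mu_s)\le m(x)+W+W_2(\pi,\mu_s)$, so \eqref{eq:pointwise} follows from \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N=(1+K)D^2$. We apply Theorem \ref{thm:general}(ii) with the time $t_0\le1$ of Lemma \ref{lem:cold} and $M=18N$. We have
\[
\tau\le e^{1-t}=\frac{e}{60(1+N)}\,e^{-(t-t_*)} .
\]
For $t\ge t_*+\log q$, it follows that $q\tau<1/2$ and $q\tau M\le18e/60<0.82$. Also
\[
(1+M^2/2)\,\tau^2\le\frac{162\,e^2}{3600}\,e^{-2(t-t_*)}<0.34\,e^{-2(t-t_*)} .
\]
Since $0.34\,e^{0.82}<1$, the theorem follows.
\end{proof}

\section{Proofs of the optimality and tail results}\label{app:lower}

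We start with a bound on the speed of propagation that does not involve the potential.

\begin{lem}\label{lem:speed}
Let $u_0\in L^2(\pi)$ be nonnegative and vanish outside a nonempty closed set $S$. Then, with $q(t)=2e^{t/2}$,
\[
\Big\|u_t\exp\Big(\tfrac16e^{-t}\dist(\cdot,S)^2\Big)\Big\|_{q(t)}\le\|u_0\|_2^{\,e^{-t}}\qquad\text{for all }t\ge0 .
\]
\end{lem}

\begin{proof}
Fix $\eta,R>0$. Let $b$ solve $b'=b+q+2$ with $b(0)=\eta$, so that $b(t)\le(6+\eta)e^t$. Put $\zeta=\min\{\dist(\cdot,S),R\}$ and $\theta_t=\zeta^2/b(t)$. Since $|\nabla\zeta|\le1$, and $q^2/(q-1)\le q+2$ for $q\ge2$, we have
\begin{equation}\label{eq:weight}
\theta+\partial_t\theta+\frac{q^2}{4(q-1)}|\nabla\theta|^2\le\frac{\zeta^2}{b^2}\,(b-b'+q+2)=0 .
\end{equation}

Let $u$ first be any regular solution. Set $\psi=\log u$, $\xi=\psi+\theta$ and $\Lambda(t)=\log\|e^{\xi_t}\|_{q(t)}$. Write $\langle\cdot\rangle$ for the mean under the probability measure $e^{q(\xi-\Lambda)}\pi$. Then
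\[
\Lambda'=\frac{q'}q\big(\langle\xi\rangle-\Lambda\big)+\langle\partial_t\xi\rangle,\qquad
\partial_t\xi=L\psi+|\nabla\psi|^2-\xi+\theta+\partial_t\theta .
\]
Integration by parts gives
\[
\langle L\psi+|\nabla\psi|^2\rangle=\big\langle-(q-1)|\nabla\psi|^2-q\nabla\psi\cdot\nabla\theta\big\rangle\le\frac{q^2}{4(q-1)}\langle|\nabla\theta|^2\rangle .
\]
By \eqref{eq:weight} and $q'/q=1/2$, we conclude that $\Lambda'\le-\Lambda-\frac12(\langle\xi\rangle-\Lambda)$. The quantity $q(\langle\xi\rangle-\Lambda)$ is a relative entropy, so it is nonnegative. Hence $\Lambda(t)\le e^{-t}\Lambda(0)$.

Apply this to the approximations $u^n$. As $\theta_0$ is bounded and vanishes on $S$, we have $\|u_0^ne^{\theta_0}\|_2\to\|u_0\|_2$. The claim follows from Fatou's lemma on letting first $n\to\infty$, and then $R\to\infty$ and $\eta\to0$.
\end{proof}

By Jensen's inequality, $\KL(\rho|\pi)\ge\pi(A)H(\rho(A)/\pi(A))$ for every set $A$ of positive measure. Since $H(1/2)>1/7$,
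\begin{equation}\label{eq:deficit}
\rho(A)\le\tfrac12\pi(A)\qquad\text{implies}\qquad\KL(\rho|\pi)\ge\tfrac17\pi(A).
\end{equation}

\begin{lem}\label{lem:bottleneck}
In the setting of Theorem \ref{thm:optimal}, let $\chi:\R\to[0,1]$ be Lipschitz, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on a set $A$ of positive measure. If $\E(\chi)\le\pi(A)^2\exp(-4e^t)$, then $\KL(\rho_t|\pi)\ge\pi(A)/7$.
\end{lem}

\begin{proof}
The spectral theorem and $(1-e^{-z})^2\le z$ give $\|P_t\chi-\chi\|_2^2\le t\,\E(\chi)$. Since $h_0\chi=0$ and $\|h_0\|_2^2=2$,
\[
\int_AP_th_0\,d\pi\le\int h_0\,(P_t\chi-\chi)\,d\pi\le\sqrt{2t\,\E(\chi)}\le4^{-e^t}\pi(A).
\]
Here we used $2t\cdot16^{e^t}\le\exp(4e^t)$. The upper bound in \eqref{eq:sandwich} and Jensen's inequality on $A$ now give $\int_Au_t\,d\pi\le\pi(A)/4$. By \eqref{eq:Z} we have $Z_t\ge1/2$, so \eqref{eq:deficit} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
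(i) We use two families of potentials:
\[
V_1(x)=\frac{x^2}{2\ell^2},\qquad V_2(x)=\frac\beta4\Big(\frac{x^2}{\ell^2}-1\Big)^2\quad\text{with }\beta=K\ell^2\ge1 .
\]
Both satisfy $V''\ge-K$. In both families the fourth moment of $x/\ell$ under $\pi$ is bounded by a universal constant, so $D\le C_0\ell$ with $C_0$ universal. Set $\ell=D_0/C_0$ and $N=(1+K)D_0^2$. If $cN<1$, the range of times is empty and $V_1$ will do. Otherwise, consider any $t$ with $1\le e^t\le cN$.

If $K\le1$, take $V_1$ and $A=[\ell,\infty)$, so that $\pi(A)>0.15$. Here $\ell^2\ge N/(2C_0^2)$, so $e^{-t}\ell^2\ge24$ if $c$ is small. Lemma \ref{lem:speed} and $Z_t\ge1/2$ give
\[
\rho_t(A)\le2\sqrt2\,\exp(-e^{-t}\ell^2/6)\le2\sqrt2\,e^{-4}<\pi(A)/2 .
\]
The claim follows from \eqref{eq:deficit}.

If $K>1$, then $\beta=K\ell^2\ge N/(2C_0^2)\ge e^t/(2cC_0^2)$. Choosing $c$ small ensures that $e^t\le\beta/40$ and that $\beta$ exceeds any prescribed universal constant. Take $V_2$ and $A=[\ell/2,\infty)$, and let $\chi$ rise linearly from $0$ to $1$ on $[0,\ell/2]$. On this interval $V_2\ge9\beta/64$. For large $\beta$, Laplace's method gives $\pi([0,\ell/2])\le e^{-\beta/8}$, and hence $\pi(A)\ge1/4$. Since $\ell\ge1/C_0$, for large $\beta$ we get
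\[
\E(\chi)\le4C_0^2e^{-\beta/8}\le\tfrac1{16}e^{-\beta/10}\le\pi(A)^2\exp(-4e^t).
\]
Lemma \ref{lem:bottleneck} gives $\KL(\rho_t|\pi)\ge1/28$.

(ii) Let $\zeta\ge0$ be smooth, supported in $[-\frac14,\frac14]$ and equal to $1$ on $[-\frac18,\frac18]$. For numbers $b_n\ge0$ to be chosen, set
\[
V(x)=\frac{x^2}2+\sum_{n\ge1}b_n\,\zeta(|x|-n).
\]
The integral of $e^{-V}$ lies between two positive constants that do not depend on $(b_n)$. Hence $\pi\le Ce^{-x^2/2}$. Since $V=x^2/2$ on $[n+\frac14,n+\frac34]$, the set $A_n=[n+\frac18,\infty)$ has mass at least some $a_n>0$ that does not depend on the sequence $(b_k)$. If $\chi_n$ rises linearly from $0$ to $1$ on $[n-\frac18,n+\frac18]$, then $\E(\chi_n)\le Ce^{-b_n}$ with $C$ universal.

Choose $t_n\uparrow\infty$ such that $\omega\le a_n/7$ on $[t_n,\infty)$. Then choose $b_n$ such that $Ce^{-b_n}\le a_n^2\exp(-4e^{t_{n+1}})$. For $t\in[t_n,t_{n+1}]$, Lemma \ref{lem:bottleneck} gives $\KL(\rho_t|\pi)\ge a_n/7\ge\omega(t)$.
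\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
(i) Choose a ball on which $\rho_0$ has positive mass, and restrict the integral defining $P_1(h_0^{1/e})$ to it. By \eqref{eq:sandwich} and \eqref{eq:kernel},
\begin{equation}\label{eq:gauss}
h_1(x)\ge u_1(x)\ge\exp\big(-C(1+|x|^2)\big).
\end{equation}
Apply \eqref{eq:general} with $q=1$ and $t_0=1$. By \eqref{eq:gauss}, the integral $\int h_1^\tau\,d\pi$ is bounded below uniformly in $\tau\le1$. With \eqref{eq:H} we obtain
\[
\KL(\rho_t|\pi)\le Ce^{-2t}+C\int\min\{1,e^{-2t}|x|^4\}\,d\pi .
\]
The last integral is at least $e^{-2t}\int\min\{1,|x|^4\}\,d\pi$, so it absorbs the first term.

(ii) Here $h_0\in L^2(\pi)$. Let $S$ be its compact support, and let $z>0$. By Lemma \ref{lem:speed} and Markov's inequality, outside a set of $\pi$-measure at most $\exp(-2ze^{t/2})$ we have
\begin{equation}\label{eq:front}
\log h_t\le-\tfrac16e^{-t}\dist(\cdot,S)^2+z+\kappa_t,\qquad\kappa_t=e^{-t}\log\|h_0\|_2-\log Z_t .
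\end{equation}
By \eqref{eq:sandwich}, $u_1>0$ almost everywhere and $1\ge Z_t\ge\int u_1^{e^{1-t}}d\pi$ for $t\ge1$. Hence $\kappa_t\to0$.

Take $z=1/2$. For large $t$, the right side of \eqref{eq:front} is at most $-2$ on $\{|x|\ge4e^{t/2}\}$. Since $H(e^{-2})>1/2$ and $H$ decreases on $[0,1]$, this proves \eqref{eq:taillow}.

Under the additional assumptions, \eqref{eq:gauss} and Jensen's inequality give $\kappa_t=O(e^{-t})$. Take $z=e^{-t/4}$. For large $t$ and $|x|\ge6e^{3t/8}$, we have
\[
z+\kappa_t\le2e^{-t/4}\le e^{-t}|x|^2/18,\qquad \dist(x,S)^2/6\ge|x|^2/7 .
\]
The right side of \eqref{eq:front} is then at most $-e^{-t}|x|^2/12$. By \eqref{eq:H}, $H(e^{-y})\ge\frac15\min\{1,y^2\}$ for $y\ge0$, and \eqref{eq:taillow2} follows.

(iii) If (a) holds, then
\[
\int\min\{1,e^{-2t}|x|^4\}\,d\pi=\int_0^1\pi\big(|x|>y^{1/4}e^{t/2}\big)\,dy\le Ce^{-rt}\int_0^1y^{-r/2}dy .
\]
The last integral is finite because $r<2$, so \eqref{eq:tailup} gives (b). Clearly (b) implies (c). Finally, (c) implies (a) by \eqref{eq:taillow} with $R=4e^{t/2}$.
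\end{proof}

\section{Proof of the low temperature limit}\label{app:cutoff}

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
Solve \eqref{eq:u} with the unnormalized datum $u_0=a\,e^{g/\eps}$, and define
\[
F_\eps=\eps\,e^{t_\eps}\log u_{t_\eps}+\Phi,\qquad\text{so that}\qquad u_{t_\eps}=\exp\big(e^{-s}(F_\eps-\Phi)\big).
\]
By \eqref{eq:sandwich},
\begin{equation}\label{eq:Fup}
F_\eps\le\eps\log P_{t_\eps}u_0+\Phi\le C .
\end{equation}
We will show that $\int|F_\eps|\,d\pi_\eps\to0$.

\emph{Step 1: an Agmon weight.} By \eqref{eq:Phi}, $|\Phi(x)-\Phi(x')|\le d_U(x,x')/2$. Thus $\Phi$ is Lipschitz, $|\nabla\Phi|\le|\nabla U|/2$ almost everywhere, and $\Phi$ takes finitely many values on the critical set of $U$. Also $\Phi\le U/2-g$ on $S$.

Fix $\eta\in(0,1)$. Let $\lambda$ be the Lipschitz function on $\R$ with $\lambda(0)=0$ whose derivative is $0$ within distance $\eta$ of those finitely many values and $1$ elsewhere. Put $\Phi_\eta=(1-\eta)\,\lambda\circ\Phi$. Then
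\[
\sup|\Phi_\eta-\Phi|\le C_1\eta,\qquad|\nabla\Phi_\eta|\le(1-\eta)|\nabla U|/2,
\]
with $C_1$ independent of $\eta$. Moreover $\nabla\Phi_\eta=0$ on an open neighborhood $O$ of the critical set. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ outside $O$ and vanishes near the critical set.

For $k\in H^1(\pi_\eps)$, expanding $\int|\nabla k-\frac12k\nabla V|^2d\pi_\eps\ge0$ gives
\[
\int|\nabla k|^2d\pi_\eps\ge\int\Big(\frac{|\nabla U|^2}{4\eps^2}-\frac{\Delta U}{2\eps}\Big)k^2\,d\pi_\eps .
\]
On the support of $\chi$, the gradient $\nabla U$ is bounded away from zero. For small $\eps$ the bracket is therefore at least $(1-\eta)|\nabla U|^2/(4\eps^2)$ there. Taking $k=\chi w$, we get for every $w\in H^1(\pi_\eps)$
\begin{equation}\label{eq:hardy}
\frac1{\eps^2}\int|\nabla\Phi_\eta|^2w^2\,d\pi_\eps\le(1-\eta)\int|\nabla(\chi w)|^2d\pi_\eps\le\int|\nabla w|^2d\pi_\eps+C_\eta\int w^2d\pi_\eps ,
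\end{equation}
where $C_\eta=\eta^{-1}\sup|\nabla\chi|^2$ does not depend on $\eps$.

\emph{Step 2: the upper bound.} Let $w_t=e^{\Phi_\eta/\eps}P_tu_0$. By \eqref{eq:hardy},
\[
\frac12\frac d{dt}\int w_t^2\,d\pi_\eps=-\int|\nabla w_t|^2d\pi_\eps+\frac1{\eps^2}\int|\nabla\Phi_\eta|^2w_t^2\,d\pi_\eps\le C_\eta\int w_t^2\,d\pi_\eps .
\]
Since $2\Phi+2g\le U$ on $S$, we have $\int w_0^2\,d\pi_\eps\le Ce^{2C_1\eta/\eps}\big/\int e^{-U/\eps}dx$. Now $\eps t_\eps\to0$, and $\eps\log\int e^{-U/\eps}dx\to0$ because $\min U=0$. With \eqref{eq:Fup}, this yields
\[
\limsup_{\eps\to0}\ \eps\log\int e^{2F_\eps/\eps}\,d\pi_\eps\le4C_1\eta .
\]
As $\eta$ is arbitrary, Jensen's inequality gives
\begin{equation}\label{eq:Fplus}
\int(F_\eps)_+\,d\pi_\eps\le\frac\eps2\log\Big(1+\int e^{2F_\eps/\eps}\,d\pi_\eps\Big)\to0 .
\end{equation}

\emph{Step 3: the lower bound.} For $0<r<t$, \eqref{eq:sandwich} and Jensen's inequality give $e^t\log u_t\ge P_{t-r}(e^r\log u_r)$. Fix $T>0$, take $r=\eps T$, and put $\theta=e^{-\eps T}$. Integrating and using \eqref{eq:sandwich} once more, we get for small $\eps$
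\begin{equation}\label{eq:mean}
\int(F_\eps-\Phi)\,d\pi_\eps\ge\int G_\eps\,d\pi_\eps,\qquad G_\eps=\frac\eps\theta\log P_{\eps T}\big(a^\theta e^{\theta g/\eps}\big).
\end{equation}

The operator $P_{\eps T}$ is the transition operator at time $T$ of $dX=-\nabla U(X)\,dr+\sqrt{2\eps}\,dB$. We use the Freidlin-Wentzell lower bound in the following form \cite[Section 5.6]{DZ}. If $x_\eps\to x$, and $\gamma:[0,T]\to\Omega$ is a Lipschitz path from $x$ to a point of an open set $A$, then
\[
\liminf_{\eps\to0}\ \eps\log\mathbb P_{x_\eps}(X_T\in A)\ge-I_T(\gamma),\qquad I_T(\gamma)=\frac14\int_0^T|\dot\gamma+\nabla U(\gamma)|^2dr .
\]
Define the bounded, upper semicontinuous function
\[
\Psi_T(x)=\inf\big\{I_T(\gamma)-g(\gamma(T)):\ \gamma(0)=x,\ a(\gamma(T))>0\big\}.
\]
By lower semicontinuity, $a$ is bounded away from zero near any point where it is positive. Taking for $A$ small neighborhoods of $\gamma(T)$, and using $\theta\to1$, we obtain
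\[
\liminf_{\eps\to0}G_\eps(x_\eps)\ge-\Psi_T(x)\qquad\text{whenever }x_\eps\to x .
\]
Since the torus is compact, it follows that $G_\eps$ is bounded below uniformly for small $\eps$. Skorokhod's representation theorem and Fatou's lemma then give
\begin{equation}\label{eq:fatou}
\liminf_{\eps\to0}\int G_\eps\,d\pi_\eps\ge-\int\Psi_T\,d\pi_0 .
\end{equation}

Let $x$ be in the support of $\pi_0$, so that $U(x)=0$ and $\nabla U(x)=0$. A path can wait at $x$ at no cost, so $\Psi_T(x)$ is nonincreasing in $T$. Take any Lipschitz path from $x$ to a point $y$ with $a(y)>0$, and traverse it at speed $|\nabla U|+\eta$ with $\eta>0$. This takes a finite time $T$, and
\[
I_T(\gamma)=\frac14\int\big(|\dot\gamma|^2+|\nabla U(\gamma)|^2\big)+\frac{U(y)}2\le\frac12\int\big(|\nabla U(\gamma)|+\eta\big)|\dot\gamma|+\frac{U(y)}2 .
\]
Let $\eta\to0$, and optimize over the path and over $y$. This gives $\lim_{T\to\infty}\Psi_T(x)\le\Phi(x)$. Letting $T\to\infty$ in \eqref{eq:mean} and \eqref{eq:fatou}, we conclude that $\liminf\int F_\eps\,d\pi_\eps\ge0$. Together with \eqref{eq:Fplus}, this shows that $\int|F_\eps|\,d\pi_\eps\to0$.

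\emph{Step 4: conclusion.} Put $\bar u=\exp(-e^{-s}\Phi)$, a positive continuous function. The maps $z\mapsto e^z$ and $z\mapsto ze^z$ are Lipschitz on every half-line $(-\infty,C]$. By \eqref{eq:Fup} and Step 3,
\[
\int\big(|u_{t_\eps}-\bar u|+|u_{t_\eps}\log u_{t_\eps}-\bar u\log\bar u|\big)\,d\pi_\eps\to0 .
\]
Both claims now follow from $\pi_\eps\rightharpoonup\pi_0$ and the identities
\[
\rho^\eps_t=\frac{u_t}{Z_t}\,\pi_\eps,\qquad\KL(\rho^\eps_t|\pi_\eps)=\frac1{Z_t}\int u_t\log u_t\,d\pi_\eps-\log Z_t .\qedhere
\]
\end{proof}

\end{document}
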